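\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qmq}[1]{\quad\mbox{#1}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{{\bf\Large The Minimal Sample Size for Controlling Generalized Error Rates on Many Dependent Data Streams}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential procedures can control the type I and II versions of the $k$-FWER or $\gamma$-FDP under arbitrary dependence between data streams, but the optimality theory for these error rates assumes independence. We determine the minimal expected stopping time for any number $J$ of bounded or categorical streams whose simultaneous observations have an arbitrary, unknown joint distribution. A single procedure controls both error rates in finite samples. For small error levels and every joint distribution, it stops within a factor arbitrarily close to one of the best procedure tailored to that distribution, plus a remainder. For hypotheses separated by $\tau$, the remainder has order $\tau^{-2}\log J$ if they are simple and $\tau^{-4}\log J$ if they are composite. It does not depend on the joint distribution, the error metric, or the error levels, and neither order can be improved. We also show that if one stream may reveal the future of another, then the joint distribution has no first-order effect on the optimum. Explicit sample sizes are derived for binary streams.
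\end{abstract}

\section{Introduction and Summary}\label{sec:intro}

When many hypotheses are tested together it is common to tolerate a few mistakes. One then controls the probability of $k$ or more false rejections, the $k$-FWER, or the probability that the false discovery proportion exceeds $\gamma$, the $\gamma$-FDP \citep{LR05}. \citet{B18} developed these error rates for data arriving sequentially in $J$ streams; see also \citet{DB15}. His stepdown and stepup procedures control the type I and II versions together, at levels $\alpha$ and $\beta$, whatever the dependence between streams. He found them very conservative on strongly correlated data, and suggested that assumptions about the joint distribution might lead to smaller sample sizes.

The optimality theory that followed makes such assumptions. For independent streams, \citet{SF19} found the minimal expected stopping time under $k$-FWER control as $\alpha,\beta\to0$ with $J$ fixed, and raised the problem of letting $J$ grow. \citet{LS26} refined this to second order. For metrics comparable to the classical FWER, \citet{HB21} allowed $J$ to grow and \citet{XF23} allowed decisions at different times, again under independence. Dependent streams have been treated within specified models \citep{DB23,CF24}.

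Here we ask how soon sampling can end when the error guarantee may not rest on a model of the dependence. At each time one observation arrives from every stream, as when many endpoints are recorded on each patient in a trial. The observations are bounded or categorical, the hypotheses concern their means, and the error bounds must hold however the $J$ simultaneous observations depend on one another. Suppose that the observation vectors are in fact i.i.d.\ with law $P$. Let $N^*(P)$ be the smallest expected stopping time under $P$ among procedures with this guarantee, including those designed with $P$ in mind. Our main result, Theorem~\ref{thm:main}, gives matching bounds on $N^*(P)$. It shows that for each $\delta>0$ and all small enough $\alpha+\beta$, one procedure has a stopping time $T$ with
\begin{equation}\label{intro}
E_PT\le(1+\delta)N^*(P)+C\,\frac{\log J}{\tau^2}\qquad\mbox{for every }P.
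\end{equation}
Here $\tau$ is the separation between simple null and alternative hypotheses; for composite hypotheses $\tau^2$ becomes $\tau^4$. The constant $C$ does not depend on $J$, $\tau$, $P$, $\alpha$, $\beta$, or the error metric. So the dependence can be exploited almost as well as if $P$ had been guessed in advance, even when the sample size is far smaller than the number of streams. No sparsity or factor structure is needed.

The gain can be large. For weakly correlated binary streams with success probabilities $(1\pm\tau)/2$, the optimal stopping time for $\gamma$-FDP and $\gamma$-FNP control is asymptotically at most $\tau$ times that of the stepwise procedures (Corollary~\ref{cor:fdp}). The gain does require that no stream carry information about the future of another. \citet{B18} allows even this, and Theorem~\ref{thm:lag} shows that the optimum in his larger model depends, to first order, only on the marginal distributions.

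For fixed $J$ and vanishing error levels, the leading term of $N^*(P)$ is the one predicted by the general theory of sequential identification \citep{C59,DK19,DS26}. What is new is that the bounds are finite-sample and uniform, which also requires a different leading term (Remark~\ref{rem:main}). The finite-sample bounds of \citet{PBC25} concern independent parametric sources. Our test statistics are portfolios of bets on the streams. Such statistics were used for confidence sequences by \citet{RW24}, and \citet{AMZ26} showed how they exploit correlation in testing a single intersection hypothesis. \citet{WSJ25} derived asymptotically optimal rejection times from portfolio regret bounds. Two obstacles separate that work from \eqref{intro}. The universal portfolio has regret of order $J\log n$, and exponentially many configurations of true and false hypotheses must be ruled out, each at its own optimal rate. We show that under every $P$ only a few configurations are hard to rule out (Lemma~\ref{lem:count}), and that all the others can be handled together by a uniform law of large numbers. The same division gives the lower bound.

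Section~\ref{sec:setup} introduces the model and the test statistics. Section~\ref{sec:proc} defines the procedure and states its optimality, and Section~\ref{sec:lag} treats dependence across time. Section~\ref{sec:comp} evaluates the sample sizes in examples, and Section~\ref{sec:conc} discusses limitations. The proofs are collected in Section~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

Let $J\ge2$ and $[J]=\{1,\ldots,J\}$. The $n$th observation $X_n^{(j)}$ of stream $j$ lies in a Borel subset $\mX^{(j)}$ of the probability simplex in $\mathbb{R}^{d_j}$, and $\mX^{(j)}$ contains the vertices of the simplex. This covers categorical data, coded by the vertices, and arbitrary data $x\in[0,1]$, coded as $(x,1-x)$. We stack the observations into a vector $X_n\in\mX=\prod_j\mX^{(j)}$ with coordinates $X_{n,i}$, $i\in[d]$, where $d=\sum_jd_j$.

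The parameter $\theta^{(j)}$ is the mean of stream $j$. The null hypothesis $H^{(j)}$ and the alternative $G^{(j)}$ are disjoint, nonempty, compact sets of means, all of whose coordinates are at least $\kappa>0$. In particular $d_j\le1/\kappa$. Put
\[
\Theta=\prod_{j\in[J]}\bigl(H^{(j)}\cup G^{(j)}\bigr),\qquad
\tau=\min_{j\in[J]}\;\min_{h\in H^{(j)},\,g\in G^{(j)}}\tfrac12\|h-g\|_1 .
\]
We speak of the \emph{simple case} if every $H^{(j)}$ and $G^{(j)}$ is a single point, and of the \emph{composite case} otherwise. The data have parameter $\theta\in\Theta$ if
\begin{equation}\label{model}
E(X_n\mid X_1,\ldots,X_{n-1})=\theta\qquad\mbox{for all }n\ge1.
\end{equation}
The joint distribution of the components of $X_n$ is unrestricted, and may change with $n$ and with the past. Conditions of this kind are discussed by \citet{TGH26}.

Let $\mT(\theta)=\{j:\theta^{(j)}\in H^{(j)}\}$ and $\mF(\theta)=[J]\setminus\mT(\theta)$ index the true and false nulls. A procedure consists of a stopping time $T$ and a set $D\subseteq[J]$ of nulls rejected at time $T$, the others being accepted. It may use randomization independent of the data. An \emph{error metric} specifies two families $\mE_1(\theta),\mE_2(\theta)$ of unacceptable sets $D$. We require only that they depend on $\theta$ through $\mF(\theta)$ alone, and that neither contains the correct decision $\mF(\theta)$. The type I and II generalized familywise error rates correspond to
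\begin{equation}\label{kfwer}
\mE_1(\theta)=\{D:|D\cap\mT(\theta)|\ge k_1\},\qquad \mE_2(\theta)=\{D:|\mF(\theta)\setminus D|\ge k_2\},
\end{equation}
and the $\gamma_1$-FDP and its type II analog, the $\gamma_2$-FNP, correspond to
\begin{equation}\label{fdp}
\mE_1(\theta)=\{D:|D\cap\mT(\theta)|>\gamma_1|D|\},\quad \mE_2(\theta)=\{D:|\mF(\theta)\setminus D|>\gamma_2(J-|D|)\}.
\end{equation}
Fix $\alpha,\beta\in(0,1)$. A procedure is \emph{valid} if
\begin{equation}\label{valid}
\Pr(T<\infty)=1,\qquad \Pr(D\in\mE_1(\theta))\le\alpha,\qquad \Pr(D\in\mE_2(\theta))\le\beta
\end{equation}
for every $\theta\in\Theta$ and every law of the data satisfying \eqref{model}. It is \emph{valid for i.i.d.\ data} if \eqref{valid} holds for those laws under which $X_1,X_2,\ldots$ are also i.i.d.

For a law $P$ on $\mX$ with mean in $\Theta$, we also write $P$ and $E_P$ for i.i.d.\ sampling from it, and we let $N^*(P)$ be the infimum of $E_PT$ over all procedures valid for i.i.d.\ data. Using this larger class of competitors only strengthens our results.

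\subsection{Information Numbers and a Benchmark Sample Size}

Let $P$ have mean $\theta\in\Theta$. With $\KL$ denoting Kullback--Leibler divergence, define for $\phi\in\Theta$
\[
I(P,\phi)=\inf\{\KL(P\|Q):\ Q\mbox{ is a law on $\mX$ with mean }\phi\}.
\]
Let $n^*(P)$ be the least $x\ge0$ for which some probability distribution $\nu$ on the subsets of $[J]$ gives mass zero to $\mE_1(\theta)\cup\mE_2(\theta)$ and satisfies
\begin{equation}\label{nstar}
\nu(\mE_1(\phi))\le\alpha e^{xI(P,\phi)}\qmq{and}\nu(\mE_2(\phi))\le\beta e^{xI(P,\phi)}\qquad\mbox{for all }\phi\in\Theta.
\end{equation}
The point mass at $\mF(\theta)$ works for large $x$ by \eqref{pinsker} below, and the least $x$ exists by compactness.

\subsection{Test Statistics}\label{sec:stats}

We use one statistic $M_n(\phi)$ for each $\phi\in\Theta$, measuring the evidence against $\phi$. It has tuning constants $\eps\in(0,1/14]$ and $\eta>0$. With coordinatewise operations, let
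\[
Z_t=(1-\eps)(X_t/\phi-1)\in\mathbb{R}^d .
\]
Given a starting time $s\ge0$, step sizes $\eta_t>0$, and vectors $y_t$, define probability vectors $w_t\in\mathbb{R}^d$ for $t>s$ by the recursion
\begin{equation}\label{recursion}
w_{t,i}\propto\exp\Bigl(\eta_t\sum_{s<t'<t}g_{t',i}\Bigr),\qquad V_t=\ip{w_t}{Z_t},\qquad g_t=y_t-\frac{V_t}{1+V_t}Z_t ,
\end{equation}
and form the product $\prod_{s<t\le n}(1+V_t)$, equal to $1$ if $n\le s$. Each factor is at least $\eps$. We use two versions.
\begin{enumerate}[(a)]
\item $M_n^0(\phi)$ is the product with $s=0$, $\eta_t=\sqrt{(\log d)/t}$, and $y_t=Z_t$. This is a form of the exponentiated gradient portfolio of \citet{HSSW98}.
\item In the simple case, for $r\ge1$, $M_n^r(\phi)$ is the product with $s=r\lceil\tau^{-2}\rceil$, $\eta_t=\eta$, and $y_t=(1-\eps)(\widehat\theta_s/\phi-1)$. Here $\widehat\theta_s$ is a point of $\Theta$ nearest in maximum norm to the average of $X_1,\ldots,X_s$.
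\end{enumerate}
Version (b) replaces the noisy term $Z_t$ of the gradient by an estimate of its mean, which permits a constant step size. Finally, set
\[
M_n(\phi)=\sum_{r\ge0}2^{-r-1}M_n^r(\phi)\ \mbox{ in the simple case},\qquad M_n(\phi)=M_n^0(\phi)\ \mbox{ otherwise}.
\]

\section{A Procedure Attaining the Minimal Sample Size}\label{sec:proc}

\subsection{The Procedure and Its Error Control}\label{sec:def}

At time $n=1,2,\ldots$ the \textbf{Sequential Portfolio Procedure} does the following.
\begin{enumerate}
\item Observe $X_n$ and update the statistics $M_n(\phi)$.
\item Check whether some probability distribution $\nu$ on the subsets of $[J]$ satisfies
\begin{equation}\label{stop}
\nu(\mE_1(\phi))\le\alpha M_n(\phi)\qmq{and}\nu(\mE_2(\phi))\le\beta M_n(\phi)\qquad\mbox{for all }\phi\in\Theta.
\end{equation}
\item If so, stop and draw $D$ from the lexicographically first such $\nu$. Otherwise continue to time $n+1$.
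\end{enumerate}
Since $M_n(\phi)$ is continuous in $\phi$, \eqref{stop} reduces to finitely many linear inequalities with measurable coefficients. It is a randomized, sequential form of the e-closure condition of \citet{X25}.

\begin{theorem}\label{thm:valid}
The sequential portfolio procedure is valid for every error metric and every choice of $\eps$ and $\eta$.
\end{theorem}

\subsection{Optimality under Every Joint Distribution}

Put $\sigma=\tau$ in the simple case and $\sigma=\tau^2$ in the composite case.

\begin{theorem}\label{thm:main}
For each $\eps\in(0,1/14]$ and $\kappa>0$ there are constants $\eta>0$ and $C<\infty$, depending on nothing else, with the following property. For all $J$, all hypotheses and error metrics as in Section~\ref{sec:setup}, all $\alpha,\beta\in(0,1)$, and every law $P$ with mean in $\Theta$, the stopping time $T$ of the sequential portfolio procedure satisfies
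\begin{equation}\label{main}
(1-\alpha-\beta-6\eps)\,n^*(P)-C\frac{\log J}{\sigma^2}\;\le\;N^*(P)\;\le\;E_PT\;\le\;(1+14\eps)\,n^*(P)+C\frac{\log J}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}
\begin{enumerate}[(A)]
\item If $\alpha+\beta\le\eps$, then \eqref{main} gives $E_PT\le(1+14\eps)^2N^*(P)+5C\sigma^{-2}\log J$, which is \eqref{intro}.
\item Restricting $\nu$ in \eqref{nstar} to point masses gives
\begin{equation}\label{classical}
\min_D\max\left\{\frac{|\log\alpha|}{I_1(D)},\frac{|\log\beta|}{I_2(D)}\right\},\qquad I_l(D)=\inf\{I(P,\phi):D\in\mE_l(\phi)\},
\end{equation}
an expression of the type found by \citet{SF19} and \citet{DK19}. Every $\nu$ has an atom of mass at least $2^{-J}$, so $n^*(P)$ is asymptotic to \eqref{classical} when $\alpha,\beta\to0$ with $J$ fixed.
\item Theorem~\ref{thm:main} would be false with \eqref{classical} in place of $n^*(P)$. For example, let $\mE_1(\phi)$ consist of the decisions making at least $3J/4$ mistakes, let $\mE_2(\phi)$ be empty, and let $\alpha=2e^{-J/8}$. The uniform distribution on the complement of $\mE_1(\theta)$ shows that $n^*(P)=0$, whereas \eqref{classical} is at least of order $J$.
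\end{enumerate}
\end{remark}

Neither order of the remainder in the upper bound can be reduced, by any procedure.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that the following holds whenever $\tau\le c$ and $J\ge\tau^{-8}$. In each of the simple and composite cases there is a problem with binary streams, separation $\tau$, $\kappa=1/4$, $k_1=k_2=1$, and levels $\alpha=\beta$, in which every procedure valid for i.i.d.\ data has
\[
E_PT\ge2n^*(P)+c\,\frac{\log J}{\sigma^2}\qquad\mbox{for some }P.
\]
\end{theorem}

\section{A Version of the Procedure Allowing Dependence across Time}\label{sec:lag}

In this section the streams are categorical and the hypotheses are simple. Call a procedure \emph{marginally valid} if \eqref{valid} holds for every law under which each stream $j$, viewed alone, is i.i.d.\ with distribution $\theta^{(j)}$. One stream may now be a delayed copy of another. This is the guarantee given by the procedures of \citet{B18}, for which $T$ is the largest streamwise sample size.

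Let $N^\circ(P)$ be the infimum of $E_PT$ over marginally valid procedures. Define $n^\circ(\theta)$ as $n^*(P)$ was defined, but with $I(P,\phi)$ replaced by
\[
I^\circ(\theta,\phi)=\max_{j\in[J]}\KL(\theta^{(j)}\|\phi^{(j)}).
\]
Let $\Lambda_\phi^{(j)}(t)$ be the log-likelihood ratio, after $t$ observations of stream $j$, of the other hypothesis against $\phi^{(j)}$.

\begin{theorem}\label{thm:lag}
The procedure of Section~\ref{sec:def} with the statistics
\begin{equation}\label{Mlag}
M_n(\phi)=\frac{\eps}{J}\sum_{j\in[J]}\max_{0\le t\le n}\exp\{(1-\eps)\Lambda_\phi^{(j)}(t)\}
\end{equation}
is marginally valid. For every $P$ with mean $\theta\in\Theta$ it satisfies \eqref{main} with $n^\circ(\theta)$ and $N^\circ(P)$ in place of $n^*(P)$ and $N^*(P)$.
\end{theorem}

Since $n^\circ(\theta)$ depends only on the marginals, some restriction such as \eqref{model} is necessary for a first-order gain from the joint distribution.

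\section{Sample Size Comparisons}\label{sec:comp}

\subsection{Introduction and Setup}

Up to a constant factor, the information numbers depend on $P$ only through its mean and covariance matrix $\Sigma$. A similar quadratic criterion is used by \citet{AMZ26}.

\begin{theorem}\label{thm:cov}
Let $\widetilde I=\max_{\|\lambda\|_1\le1}\{\ip{\lambda}{\theta-\phi}-\lambda^\top\Sigma\lambda\}$. Then $\widetilde I/4\le I(P,\phi)\le2\kappa^{-2}\widetilde I$.
\end{theorem}

For explicit comparisons we use the \emph{sign model}. Stream $j$ consists of variables $Y_n^{(j)}\in\{-1,1\}$ with mean $-\tau$ under $H^{(j)}$ and $\tau$ under $G^{(j)}$, where $0<\tau\le1/2$. Thus $\kappa=1/4$, and the divergence between the two hypotheses is
\[
K=\tau\log\frac{1+\tau}{1-\tau}\in[2\tau^2,3\tau^2].
\]
We take $\alpha=\beta$ and write $L=|\log\alpha|$.

\subsection{Control of $\gamma_1$-FDP and $\gamma_2$-FNP}

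\begin{corollary}\label{cor:fdp}
Consider the sign model with the metric \eqref{fdp}, with $\tau$ and $\gamma_1,\gamma_2\in(0,1/2)$ fixed. Let $J\to\infty$ with $\log J=o(L)$. Suppose the proportions of true and of false nulls stay bounded away from zero, and the largest eigenvalue of $\Sigma$ is $o(J)$. Then
\[
N^*(P)\sim n^*(P)\sim\frac{\tau L}{K},\qquad\mbox{whereas}\qquad N^\circ(P)\sim\frac LK .
\]
\end{corollary}

For success probabilities $.45$ and $.55$, the limiting saving over any marginally valid procedure is therefore at least $90\%$.

\subsection{Control of $k_1$-FWER and $k_2$-FWER}

The next result does not require $\alpha\to0$.

\begin{corollary}\label{cor:k}
Consider the sign model with the metric \eqref{kfwer}, where $k_1=k_2=k\le\sqrt J/2$ and $\alpha\le1/8$. Take $\eps=1/14$ and put
\[
\Psi=\frac{\log J}{\tau^2}+\frac{L}{k\tau^2}+\frac{L}{\tau}.
\]
There are absolute constants $c,C>0$ such that the following hold.
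\begin{enumerate}
\item If the streams are pairwise uncorrelated under $P$, the sequential portfolio procedure has $E_PT\le C\Psi$.
\item If all pairs of streams have correlation $\rho<1$, and there are at least $k$ true and $k$ false nulls, the same bound holds with the middle term of $\Psi$ multiplied by $1-\rho$.
\item Every procedure valid for i.i.d.\ data has $E_PT\ge c\Psi$ for some $P$ with independent streams.
\end{enumerate}
\end{corollary}

If independence may be assumed, the optimum for fixed $J$ is asymptotic to $L/(kK)$ \citep{SF19}. The term $L/\tau$ is thus the price of not assuming it, and this price changes the order of the sample size only when $k$ is large compared with $1/\tau$.

\section{Conclusions and Discussion}\label{sec:conc}

Smaller sample sizes than those of the stepwise procedures do not require a model of the dependence. Under \eqref{model}, all of the first-order gain that is compatible with error control under arbitrary dependence is obtained by one procedure, at an additional cost logarithmic in the number of streams.

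These results describe statistical limits. The linear program \eqref{stop} has $2^J$ variables and we have not optimized $C$, so the procedure is not a practical algorithm for large $J$. Our cost is the time at which sampling ends, as in \citet{SF19}; the streamwise average sample size studied by \citet{B18} poses a different problem. Finally, unbounded data can be binned without affecting error control, but optimality then holds only among procedures that use the binned data.

\section{Proofs and Auxiliary Results}\label{sec:proofs}

Throughout, $c$ and $C$ denote positive constants that depend only on $\eps$ and $\kappa$ and may change from line to line. Note that $\log d\le C\log J$. We use the inequalities of Pinsker, Hoeffding, Bernstein, and McDiarmid as in \citet{BLM13}, and the bound $\log(1+v)\ge v-v^2$ for $|v|\le1/2$.

Fix $P$ with mean $\theta$. Write $E=E_P$, $I(\phi)=I(P,\phi)$, and $\Phi=\{\phi\in\Theta:\mF(\phi)\ne\mF(\theta)\}$. Any sum of coordinates within one stream takes values in $[0,1]$, so Pinsker's inequality gives
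\begin{equation}\label{pinsker}
I(\phi)\ge2\|\theta-\phi\|_\infty^2\qmq{and}I(\phi)\ge2\tau^2\qquad\mbox{for }\phi\in\Phi.
\end{equation}
Also, since $d_j\le1/\kappa$, two parameters with different sets of false nulls are at least $2\kappa\tau$ apart in maximum norm.

A \emph{bet} against $\phi$ is a function $W(x)=\sum_iw_ix_i/\phi_i$ on $\mX$, where $w$ is a probability vector. Equivalently, $W(x)=\ip ux$ with $u\ge0$ and $\ip u\phi=1$. Then $\|u\|_1\le1/\kappa$ and $0\le W\le1/\kappa$. The bets form a convex set. Because the coordinates of each stream sum to one, this set contains $1\pm(x_i-\phi_i)$, and hence $1+\ip{\lambda}{x-\phi}$ whenever $\|\lambda\|_1\le1$.

Let $\chi(v)=\log v+1/v-1\ge0$. This function vanishes only at $1$, where $\chi''(1)=1$, and elementary calculus gives
\begin{equation}\label{chi}
1/v\le2\chi(v)\ \mbox{ on }(0,1/6],\qquad (1/v-1)^2+\log^2v\le C\chi(v)\ \mbox{ on }[\min\{\eps,\kappa\},1/\kappa].
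\end{equation}
The first lemma is a known duality \citep{HT10,LRR25}, which we prove in the form we need.

\begin{lemma}\label{lem:dual}
For each $\phi$ some bet $W_\phi$ maximizes $E\log W$, and $I(\phi)=E\log W_\phi$. With $\mu=E(1/W_\phi)$,
\begin{equation}\label{deficit}
0\le\phi_i-E(x_i/W_\phi)\le1-\mu\ \mbox{ for all }i,\qquad I(\phi)=E\chi(W_\phi)+1-\mu .
\end{equation}
Moreover, there is a law $Q_\phi$ on $\mX$ with mean $\phi$ such that $Q_\phi\ge W_\phi^{-1}P$ as measures.
\end{lemma}

\begin{proof}
Bets are bounded above, so $E\log W$ is upper semicontinuous in $w$ and has a maximizer $W_\phi$. The constant $1$ is a bet, so $W_\phi>0$ almost surely. For any bet $W$ and $0<a\le1/2$,
\[
E\bigl[a^{-1}\log\{1+a(W/W_\phi-1)\}\bigr]\le0 .
\]
The integrand is at least $-2$, so letting $a\to0$ gives $E(W/W_\phi)\le1$ by Fatou's lemma. Taking $W=x_i/\phi_i$ shows that the deficits $\phi_i-E(x_i/W_\phi)$ are nonnegative. Within each stream they sum to $1-\mu$. They therefore equal $1-\mu$ times the mean of some product law $Q_0$ on the vertices, and $Q_\phi=W_\phi^{-1}P+(1-\mu)Q_0$ is a law with mean $\phi$. It satisfies $\KL(P\|Q_\phi)\le E\log W_\phi$.

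Conversely, for any law $Q$ and bounded $W\ge0$, Jensen's inequality gives
\begin{equation}\label{dv}
E\log W\le\KL(P\|Q)+\log E_QW,
\end{equation}
and the last term vanishes if $Q$ has mean $\phi$ and $W$ is a bet. Thus $I(\phi)=E\log W_\phi$, and the identity in \eqref{deficit} follows from the definition of $\chi$.
\end{proof}

In particular,
\begin{equation}\label{ceiling}
I(\phi)\le\log EW_\phi\le\max_i\log(\theta_i/\phi_i)\le\log(1/\kappa).
\end{equation}
Call $\phi\in\Phi$ \emph{near} if $I(\phi)\le\kappa\sigma/2$, and \emph{far} otherwise. By \eqref{pinsker} there are no near points in the composite case. The next lemma shows that in the simple case there are few, whatever $P$ may be. The Gaussian shift in its proof comes from the proof of the dual Sudakov inequality \citep[Section~3.3]{LT91}.

\begin{lemma}\label{lem:count}
In the simple case, for $0<z\le\kappa\tau/2$,
\begin{equation}\label{count}
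|\{\phi\in\Phi:I(\phi)\le z\}|\le2\exp(Cz\tau^{-2}\log J).
\end{equation}
Consequently, with a larger $C$, we have $\sum_{\phi\ \mathrm{near}}e^{-aI(\phi)}\le7e^{-a\tau^2}$ for all $a\ge C\tau^{-2}\log J$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the span of the coordinate functions $x_i$ in $L^2(P)$. For $\phi$ with $I(\phi)\le z$, let $h_\phi$ be the orthogonal projection onto $\mathcal L$ of $(1/W_\phi-1)\mathbf 1\{W_\phi\ge1/6\}$. By \eqref{chi} and \eqref{deficit}, $\|h_\phi\|^2\le Cz$, and
\[
\phi_i-\theta_i-E(x_ih_\phi)=\{\phi_i-E(x_i/W_\phi)\}+E\bigl[x_i(1/W_\phi-1)\mathbf 1\{W_\phi<1/6\}\bigr]\in[0,2z].
\]
Hence two distinct such points $\phi,\phi'$ satisfy
\begin{equation}\label{separated}
\max_i|E\{x_i(h_\phi-h_{\phi'})\}|\ge2\kappa\tau-2z\ge\kappa\tau.
\end{equation}

Let $\Gamma$ be the standard Gaussian measure on the Euclidean space $\mathcal L$. Put $b=\sqrt{2\log(4d)}$ and $\mathcal K=\{g\in\mathcal L:\max_i|E(x_ig)|<b\}$. Since $\|x_i\|\le1$, we have $\Gamma(\mathcal K)\ge1-2de^{-b^2/2}=1/2$. As $\mathcal K$ is symmetric,
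\[
\Gamma(\mathcal K+h)=e^{-\|h\|^2/2}\int_{\mathcal K}\cosh\ip gh\,d\Gamma(g)\ge\tfrac12e^{-\|h\|^2/2}\qquad(h\in\mathcal L).
\]
By \eqref{separated} the sets $\mathcal K+2bh_\phi/(\kappa\tau)$ are disjoint. Each has measure at least $\frac12\exp(-Czb^2/\tau^2)$, which proves \eqref{count}.

Write the bound in \eqref{count} as $2e^{Az}$, and list the information numbers of the near points as $z_1\le z_2\le\cdots$. Then $l\le2e^{Az_l}$ and $z_l\ge2\tau^2$. For $a\ge4A$ it follows that $e^{-az_l}\le e^{-az_l/2}e^{-2Az_l}\le4e^{-a\tau^2}/l^2$. Summing over $l$ completes the proof.
\end{proof}

We also need the standard regret bound for exponential weights.

\begin{lemma}\label{lem:regret}
If the step sizes in \eqref{recursion} are nonincreasing, then for every probability vector $w$ and $n>s$,
\[
\sum_{s<t\le n}\ip{w-w_t}{g_t}\le\frac{\log d}{\eta_n}+\frac12\sum_{s<t\le n}\eta_t\|g_t\|_\infty^2 .
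\]
\end{lemma}

\begin{proof}
Let $S_t=\sum_{s<t'\le t}g_{t'}$ and $\Pi_a(v)=a^{-1}\log(d^{-1}\sum_ie^{av_i})$, which is nondecreasing in $a>0$. By Hoeffding's lemma, $\Pi_{\eta_t}(S_t)-\Pi_{\eta_t}(S_{t-1})\le\ip{w_t}{g_t}+\eta_t\|g_t\|_\infty^2/2$. Sum over $t$, use the monotonicity in $a$, and note that $\Pi_{\eta_n}(S_n)\ge\ip w{S_n}-(\log d)/\eta_n$.
\end{proof}

For $M_n^0$, the vector $g_t=Z_t/(1+V_t)$ is the gradient at $w_t$ of the concave function $w\mapsto\log(1+\ip w{Z_t})$, and $\|g_t\|_\infty\le1/(\kappa\eps)$. Since $M_n\ge M_n^0/2$, Lemma~\ref{lem:regret} shows that on every sample path, for every $\phi$ and every bet $W$ against $\phi$,
\begin{equation}\label{slow}
\log M_n(\phi)\ge\sum_{t\le n}\log\{\eps+(1-\eps)W(X_t)\}-C\sqrt{n\log J}.
\end{equation}

\subsection{Uniform Bounds on the Evidence}

\begin{proposition}\label{prop:key}
The constant $\eta=\eta(\eps,\kappa)$ can be chosen so that the following holds. For each $n\ge C\sigma^{-2}\log J$ there is an event $A_n$, determined by $X_1,\ldots,X_n$, with $P(A_n^c)\le Ce^{-cn\sigma^2}$, on which for all $\phi\in\Phi$
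\begin{align}
\sum_{t\le n}\log W_\phi(X_t)&\le(1+3\eps)nI(\phi),\label{keyA}\\
\log M_n(\phi)&\ge(1-7\eps)nI(\phi).\label{keyB}
\end{align}
\end{proposition}

\begin{proof}
The constant in the lower bound on $n$ is taken large enough for each of the steps below. Let $f_1(v)=\log\max\{v,\eps\}$ and $f_2(v)=\log\{\eps+(1-\eps)v\}$. By \eqref{chi},
\[
0\le f_1(v)-\log v\le(\eps/v)\mathbf 1\{v<\eps\}\le2\eps\chi(v),
\]
and $f_2(v)\ge(1-\eps)\log v$ by concavity. So Lemma~\ref{lem:dual} gives
\begin{equation}\label{means}
Ef_1(W_\phi)\le(1+2\eps)I(\phi),\qquad Ef_2(W_\phi)\ge(1-\eps)I(\phi).
\end{equation}

\emph{Step 1: far points.} Let
\[
\Delta_n=\max_{l=1,2}\ \sup_{u\ge0,\ \|u\|_1\le1/\kappa}\ \Bigl|\frac1n\sum_{t\le n}f_l(\ip u{X_t})-Ef_l(\ip u{X_1})\Bigr| .
\]
Both $f_l$ are $(1/\eps)$-Lipschitz on $[0,1/\kappa]$. Symmetrization and the contraction principle \citep[Theorem~4.12]{LT91}, applied to $f_l-f_l(0)$, give
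\[
E\Delta_n\le C\,E\max_i\Bigl|\frac1n\sum_{t\le n}\varsigma_tX_{t,i}\Bigr|\le C\sqrt{(\log J)/n},
\]
where the $\varsigma_t$ are independent random signs. Changing one $X_t$ changes $\Delta_n$ by at most $C/n$. By McDiarmid's inequality, $\Delta_n\le\eps\kappa\sigma/2$ except with probability $e^{-cn\sigma^2}$. On this event $\Delta_n\le\eps I(\phi)$ for every far $\phi$, so \eqref{means} gives \eqref{keyA}. The last term in \eqref{slow} is at most $n\eps\kappa\sigma/2\le\eps nI(\phi)$, so \eqref{slow} and \eqref{means} give $\log M_n(\phi)\ge(1-3\eps)nI(\phi)$.

This proves the composite case. From now on the hypotheses are simple, $\sigma=\tau$, and we write $I=I(\phi)$.

\emph{Step 2: inequality \eqref{keyA} at near points.} The variable $f_1(W_\phi)$ is bounded by $C$ in absolute value. By \eqref{chi}, and because $\chi$ decreases on $(0,1)$, we have $Ef_1(W_\phi)^2\le CE\chi(W_\phi)\le CI$. Bernstein's inequality and \eqref{means} show that \eqref{keyA} fails for a given $\phi$ with probability at most $e^{-cnI}$. By Lemma~\ref{lem:count}, it fails for some near $\phi$ with probability at most $7e^{-cn\tau^2}$.

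\emph{Step 3: inequality \eqref{keyB} at near points.} We use $M_n^r$ with $r=\lfloor\eps n/\lceil\tau^{-2}\rceil\rfloor\ge1$. Its starting time $s$ lies in $[\eps n/2,\eps n]$, and its weight in $M_n$ is $2^{-r-1}$, where
\begin{equation}\label{weight}
(r+1)\log2\le2r\le2\eps n\tau^2\le\eps nI .
\end{equation}
By Hoeffding's inequality, $P(\widehat\theta_s\ne\theta)\le2de^{-2s\kappa^2\tau^2}\le e^{-cn\tau^2}$. Condition on values of $X_1,\ldots,X_s$ for which $\widehat\theta_s=\theta$, and fix a near $\phi$. Then $y_t=EZ_t$ for all $t>s$; call this vector $y$. Sums below run over $s<t\le n$.

Let $\psi(v)=v-\log(1+v)$. For every probability vector $w$, the value $\ip w{Z_t}$ lies in $[\eps-1,1/\kappa]$, and on this interval $cv^2\le\psi(v)\le Cv^2$. The vector $g_t$ is the gradient at $w_t$ of the concave function
\[
F_t(w)=\ip wy-\psi(\ip w{Z_t}).
\]
Write $a_t=\ip{w_t}y$ and $\psi_t=\psi(V_t)$. There are constants $C_1,C_2$, depending only on $\eps$ and $\kappa$, such that
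\begin{align}
\tfrac12\|g_t\|_\infty^2&\le C_1(I+\psi_t),\label{grad}\\
\ip wy&\le C_2I+\tfrac14E\psi(\ip w{Z_t})\qquad\mbox{for every fixed }w.\label{self}
\end{align}
Indeed, \eqref{grad} follows from $\|g_t\|_\infty\le\|\theta-\phi\|_\infty/\kappa+|V_t|/(\kappa\eps)$ and \eqref{pinsker}. For \eqref{self}, note that $1+b\ip w{Z_t}$ is a bet evaluated at $X_t$ for each $b\in(0,1]$. By Lemma~\ref{lem:dual},
\[
b\ip wy\le I+E\psi(b\ip w{Z_t})\le I+Cb^2E\psi(\ip w{Z_t}),
\]
and it suffices to take $b$ to be a small constant.

Let $w^*$ be the weight vector of $W_\phi$. By \eqref{means}, $EF_t(w^*)=Ef_2(W_\phi)\ge(1-\eps)I\ge0$. Thus $E\psi(\ip{w^*}{Z_t})\le\ip{w^*}y$, and \eqref{self} gives $E\psi(\ip{w^*}{Z_t})\le\frac43C_2I$. As $\psi$ is bounded on the interval above, $F_t(w^*)$ has variance at most $CI$.

Now put $\zeta=\eps/(C_2+1)$ and choose $\eta=\zeta/(4C_1)$. By concavity, Lemma~\ref{lem:regret}, and \eqref{grad},
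\[
0\ge\sum\{F_t(w^*)-a_t+\psi_t\}-\frac{\log d}{\eta}-\frac\zeta4\sum(I+\psi_t).
\]
Multiply this by $1+\zeta\le2$ and add it to the identity $\log M_n^r(\phi)=\sum(V_t-\psi_t)$. The result is
\begin{equation}\label{xi}
\log M_n^r(\phi)\ge\sum\xi_t-\frac{2\log d}{\eta},\qquad
\xi_t=(V_t-a_t)-\zeta a_t+\frac\zeta2\psi_t+(1+\zeta)F_t(w^*)-\frac\zeta2I .
\end{equation}
Let $E_{t-1}$ denote expectation given $X_1,\ldots,X_{t-1}$, and let $\bar\psi_t=E_{t-1}\psi_t$. Since $E_{t-1}V_t=a_t$, applying \eqref{self} at $w=w_t$ gives
\[
E_{t-1}\xi_t\ge-\zeta C_2I+\frac\zeta4\bar\psi_t+(1-\eps)I-\frac\zeta2I\ge(1-2\eps)I+\frac\zeta4\bar\psi_t .
\]
By \eqref{ceiling}, $|\xi_t|\le C$. The conditional variances of $V_t$ and $\psi_t$ are at most $C\bar\psi_t$, so that of $\xi_t$ is at most $C(\bar\psi_t+I)$. Hence, for a small enough constant $\lambda=\lambda(\eps,\kappa)>0$,
\[
E_{t-1}e^{-\lambda\xi_t}\le\exp\{-\lambda E_{t-1}\xi_t+C\lambda^2(\bar\psi_t+I)\}\le e^{-\lambda(1-3\eps)I}.
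\]
Iterating and using Markov's inequality, we get $\sum\xi_t\ge(1-4\eps)(n-s)I\ge(1-5\eps)nI$ except with probability $e^{-\lambda\eps(n-s)I}\le e^{-cnI}$. Also $2(\log d)/\eta\le2\eps n\tau^2\le\eps nI$. Together with \eqref{weight} and \eqref{xi}, these bounds give \eqref{keyB}. By Lemma~\ref{lem:count}, the exceptional probabilities sum over the near points to at most $7e^{-cn\tau^2}$.

Take $A_n$ to be the complement of the union of the exceptional events in the three steps.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:valid}, \ref{thm:main}, and \ref{thm:lag}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let the data satisfy \eqref{model}. The weights $w_t$ depend only on the past, so $M_n(\theta)$ is a positive martingale with mean one. If $\nu_T$ is the distribution used on stopping, then \eqref{stop} and optional stopping give
\[
\Pr(T<\infty,\ D\in\mE_1(\theta))=E[\nu_T(\mE_1(\theta));T<\infty]\le\alpha E[M_T(\theta);T<\infty]\le\alpha,
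\]
and similarly for $\mE_2$ and $\beta$.

It remains to show that $T<\infty$. By the strong law for bounded martingale differences, almost surely the sample mean is eventually within $\kappa\tau$ of $\theta$ in maximum norm. For each $\phi\in\Phi$, some coordinate $i$ of the sample mean then differs from $\phi_i$ by at least $2b$, where $b=\kappa\tau/2$. Apply \eqref{slow} to the bet $1\pm b(x_i-\phi_i)/(1-\eps)$, with the sign of that difference. This gives $\log M_n(\phi)\ge nb^2-C\sqrt{n\log J}$ for all $\phi\in\Phi$. So the point mass at $\mF(\theta)$ eventually satisfies \eqref{stop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0=C\sigma^{-2}\log J$, with $C$ so large that for all $n\ge n_0$ Proposition~\ref{prop:key} applies, $P(A_n^c)\le\eps$, and $e^{2\eps n\tau^2}\ge1/\eps$. Write $n^*=n^*(P)$. The middle inequality in \eqref{main} follows from Theorem~\ref{thm:valid}.

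For the upper bound, let $\nu$ attain $n^*$ and let $n\ge n_1=\max\{n_0,n^*/(1-7\eps)\}$. On $A_n$ we have $M_n(\phi)\ge e^{n^*I(\phi)}$ for all $\phi\in\Phi$. For $\phi\notin\Phi$ we have $\nu(\mE_l(\phi))=\nu(\mE_l(\theta))=0$. Thus $\nu$ satisfies \eqref{stop}, and $T\le n$ on $A_n$. Therefore
\[
E_PT\le n_1+1+\sum_{n\ge n_1}Ce^{-cn\sigma^2}\le(1+14\eps)n^*+C\sigma^{-2}\log J .
\]

For the lower bound, let $(T',D')$ be valid for i.i.d.\ data. We claim that
\begin{equation}\label{claim}
n\ge n_0\ \mbox{ and }\ P(T'\le n)\ge\alpha+\beta+2\eps\qmq{imply}n^*\le(1+4\eps)n .
\end{equation}
Under these hypotheses the event
\[
B=A_n\cap\{T'\le n\}\cap\{D'\notin\mE_1(\theta)\cup\mE_2(\theta)\}
\]
has probability at least $\eps$. Let $\nu$ be the conditional law of $D'$ given $B$ under $P$. It gives mass zero to $\mE_1(\phi)\cup\mE_2(\phi)$ for $\phi\notin\Phi$. For $\phi\in\Phi$, sample i.i.d.\ from the law $Q_\phi$ of Lemma~\ref{lem:dual}. The event $B\cap\{D'\in\mE_1(\phi)\}$ depends only on $X_1,\ldots,X_n$ and the randomization, so \eqref{keyA} gives
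\[
\alpha\ge Q_\phi(B,\ D'\in\mE_1(\phi))\ge E\Bigl[\prod_{t\le n}W_\phi(X_t)^{-1};\ B,\ D'\in\mE_1(\phi)\Bigr]\ge e^{-(1+3\eps)nI(\phi)}\,\eps\,\nu(\mE_1(\phi)).
\]
Since $1/\eps\le e^{\eps nI(\phi)}$, the first inequality in \eqref{nstar} holds with $x=(1+4\eps)n$. The second follows in the same way, which proves \eqref{claim}.

Now let $n$ be the largest integer strictly less than $n^*/(1+4\eps)$. If $n<n_0$, then $n^*\le C\sigma^{-2}\log J$ and the lower bound is trivial. Otherwise \eqref{claim} gives $P(T'>n)\ge1-\alpha-\beta-2\eps$, and so
\[
E_PT'\ge\frac{n^*}{1+4\eps}P(T'>n)\ge(1-\alpha-\beta-6\eps)n^* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
If stream $j$ is i.i.d.\ with distribution $\theta^{(j)}$, then $R=\sup_t\exp\Lambda^{(j)}_\theta(t)$ satisfies $\Pr(R\ge v)\le1/v$ by Ville's inequality. Hence $ER^{1-\eps}\le1/\eps$, a calibration due to \citet{SSVV11}. So the statistic \eqref{Mlag} has $E\sup_nM_n(\theta)\le1$ under any dependence, and the error bounds follow as in Theorem~\ref{thm:valid}. The strong law in each stream gives $M_n(\phi)\to\infty$ for all $\phi\ne\theta$, so $T<\infty$.

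Let $\Lambda^{(j)}(n)=-\Lambda^{(j)}_\theta(n)$, whose increments have mean $K_j\ge2\tau^2$ under $P$. These increments are bounded by $\log(1/\kappa)$. Their second moment is at most $CK_j$ by \eqref{chi}, because $E\chi(e^{\Lambda^{(j)}(1)})=K_j$. By Bernstein's inequality, the event
\[
A_n=\{|\Lambda^{(j)}(n)-nK_j|\le\eps nK_j\mbox{ for all }j\}
\]
has $P(A_n^c)\le2Je^{-cn\tau^2}$. On $A_n$ we have $\log M_n(\phi)\ge(1-\eps)^2nI^\circ(\theta,\phi)-\log(J/\eps)$. For $n\ge C\tau^{-2}\log J$ this is \eqref{keyB} with $I^\circ$ in place of $I$, and the upper bound follows as before.

For the lower bound, fix $n$ and $\phi\ne\theta$. Let $\Lambda$ be the maximum of $0$ and those $\Lambda^{(j)}(n)$ with $\phi^{(j)}\ne\theta^{(j)}$. The $j$th stream's marginal under the measure $e^{-\Lambda}P^{\otimes n}$ is at most $(\phi^{(j)})^{\otimes n}$. The $J$ deficits have the same total mass. Adding their normalized product, multiplied by this mass, gives a law with exactly these marginals. Extend it beyond time $n$ by independent sampling from $\phi$. On $A_n$ the resulting law of $X_1,\ldots,X_n$ is at least $e^{-(1+\eps)nI^\circ(\theta,\phi)}P^{\otimes n}$. It can therefore replace $Q_\phi$ in the proof of \eqref{claim}, and the rest of that proof is unchanged.
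\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{lemma}\label{lem:logJ}
There is an absolute constant $J_0$ such that, in the setting of Corollary~\ref{cor:k} with $J\ge J_0$, every procedure valid for i.i.d.\ data has $E_PT\ge(\log J)/(24\tau^2)$ for some $P$ with independent streams.
\end{lemma}

\begin{proof}
Decide the truth of each null by a fair coin, generate the streams independently, and let $n=\lfloor(\log J)/(4K)\rfloor$. Any two laws $p,q$ satisfy $\int\min\{dp,dq\}\ge\frac12e^{-\KL(p\|q)}$ \citep[Lemma~2.6]{T09}. So the two possible laws of a stream's first $n$ observations have a common component of mass $\omega\ge\frac12J^{-1/4}$. We may generate these observations from the common component with probability $\omega$, independently of the coin.

Given the data up to time $n$, the randomization, and the set of streams generated in this way, the coins of those streams are still fair and independent. Any decision based on these data therefore makes a number of mistakes that is stochastically at least $\mathrm{Binomial}(J,\omega/2)$. For large $J$ this is at least $\sqrt J\ge2k$ with probability at least $3/4$. Among $2k$ mistakes there are $k$ of one type, so $\Pr(T\le n)\le1/4+2\alpha\le1/2$. The average of $E_PT$ over the coins is thus at least $(n+1)/2\ge(\log J)/(24\tau^2)$.
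\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In the simple case use the sign model with $\alpha=1/8$. Then $n^*(P)\le(\log8)/(2\tau^2)$ by \eqref{pinsker}, and Lemma~\ref{lem:logJ} gives the claim because $J$ is large.

In the composite case we use a sparse mixture, in the manner of \citet{I97}. Terms $o(1)$ tend to zero as $\tau\to0$, uniformly in $J\ge\tau^{-8}$. All streams take values $\pm1$. Stream 1 is as in the sign model. For $j\ge2$, the mean is $-1/2$ under $H^{(j)}$ and lies in $[0,1/2]$ under $G^{(j)}$. Put
\[
b=100\tau,\qquad m=\lceil\tau^{-2}\rceil,\qquad L=\frac{\log J}{4\cdot10^4\,\tau^2},\qquad\alpha=\beta=e^{-L},\qquad n=\Bigl\lfloor\frac{L}{8\tau^2}\Bigr\rfloor .
\]
For $S\subseteq\{2,\ldots,J\}$ define $P_S$ as follows. The variable $Y^{(1)}$ has mean $\tau$. Given $Y^{(1)}$, the other variables are independent, with mean $b(Y^{(1)}-\tau)$ for $j\in S$ and $b(Y^{(1)}+\tau)$ for $j\notin S$. All nulls are false under $P_S$.

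Let $|S|=m$ and $\phi\in\Phi$. We show that $I(P_S,\phi)\ge49\tau^2$ for small $\tau$. If some null with $j\ge2$ is true under $\phi$, then $I(P_S,\phi)\ge1/8$ by Pinsker's inequality. Otherwise only $H^{(1)}$ is true, and
\[
V=\frac14\Bigl\{b(Y^{(1)}+\tau)-\frac1m\sum_{j\in S}Y^{(j)}\Bigr\}
\]
has nonpositive expectation under any law with mean $\phi$. Under $P_S$ it has mean $50\tau^2$ and variance at most $1/(16m)$, and $|V|\le1/2$. By \eqref{dv}, $I(P_S,\phi)\ge EV-EV^2\ge49\tau^2$. Hence $n^*(P_S)\le L/(49\tau^2)$.

Let $Q$ be obtained from $P_\emptyset$ by changing the mean of $Y^{(1)}$ to $-\tau$ and keeping the conditional law of the other streams. Those streams then have mean $0$, so $Q$ belongs to the model, and $\KL(P_\emptyset\|Q)=K$. The event $A=\{T\le n,\ 1\in D\}$ has $Q(A)\le e^{-L}$. By the data processing inequality,
\[
P_\emptyset(A)\le(nK+\log2)/L\le3/8+o(1).
\]

Form $m$ disjoint groups of $N=\lfloor(J-1)/m\rfloor$ streams from $\{2,\ldots,J\}$, and let $S$ contain one stream from each group, chosen uniformly and independently. The likelihood ratio of this mixture against $P_\emptyset$ after $n$ observations is the product over groups of $N^{-1}\sum_jR_j$, where $R_j$ is the likelihood ratio of $P_{\{j\}}$ against $P_\emptyset$. Under $P_\emptyset$, given stream 1, the $R_j$ are independent with mean one and second moment at most $(1+8b^2\tau^2)^n\le J^{1/4}$. Since $m\le2J^{1/4}$ and $N\ge J^{3/4}/4$, the mixture likelihood ratio has second moment at most $(1+J^{1/4}/N)^m=1+o(1)$.

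The mixture is therefore within $o(1)$ of $P_\emptyset$ in total variation up to time $n$, and some $S$ with $|S|=m$ has $P_S(A)\le3/8+o(1)$. For small $\tau$ it follows that $P_S(T\le n)\le P_S(A)+\beta\le1/2$. Hence
\[
E_{P_S}T-2n^*(P_S)\ge\Bigl(\frac1{16}-\frac2{49}\Bigr)\frac L{\tau^2}\ge c\,\frac{\log J}{\tau^4}.\qedhere
\]
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\lambda$ attain $\widetilde I$, and put $a=\ip\lambda{\theta-\phi}\in[0,1]$. The bet $1+\frac12\ip\lambda{x-\phi}$ gives $I(\phi)\ge a/2-(a^2+\lambda^\top\Sigma\lambda)/4\ge\widetilde I/4$.

For the upper bound, write $W_\phi=\ip ux$ and $b=\kappa^2/2$. On $(0,1/\kappa]$ we have $\log v\le v-1-b(v-1)^2$. Hence $I(\phi)\le\ip u{\theta-\phi}-b\,u^\top\Sigma u\le\widetilde I/b$, since $\|bu\|_1\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdp}]
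Let $\phi$ reverse the truth of every null. Since $\gamma_1,\gamma_2<1/2$, every nonempty $D$ lies in $\mE_1(\theta)\cup\mE_1(\phi)$, and the empty set lies in $\mE_2(\theta)\cup\mE_2(\phi)$. So \eqref{nstar} forces $1\le2\alpha e^{xI(\phi)}$. By \eqref{ceiling}, $I(\phi)\le K/\tau$, and hence $n^*(P)\ge\tau(L-\log2)/K$. As $I^\circ(\theta,\cdot)=K$ on $\Phi$, we likewise get $(L-\log2)/K\le n^\circ(\theta)\le L/K$.

For the upper bound on $n^*(P)$, use the point mass at $\mF(\theta)$. If this decision is unacceptable under $\phi$, then $\phi$ differs from $\theta$ on a set $S$ of streams with $|S|/J$ bounded away from zero. Let $\bar Y$ be the average of $\pm Y^{(j)}$ over $S$, with signs chosen so that each term has mean $\tau$ under $P$. Its variance is $o(J)/|S|=o(1)$, uniformly in $S$. For fixed $\lambda\in(0,1)$, the function $(1+\lambda\bar Y)/(1-\lambda\tau)$ is a bet against $\phi$, so
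\[
I(\phi)\ge\log\frac{1+\lambda\tau}{1-\lambda\tau}-o(1).
\]
Letting $\lambda\uparrow1$ gives $n^*(P)\le(1+o(1))\tau L/K$. The remainders in Theorems~\ref{thm:main} and \ref{thm:lag} are $o(L)$ for each fixed $\eps$, and letting $\eps\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
If $\mF(\theta)$ is unacceptable under $\phi$, then $\phi$ reverses a set $S$ of $k$ nulls that are all true or all false under $\theta$. Apply Theorem~\ref{thm:cov} to the coordinates $(1+Y^{(j)})/2$, with a free parameter $a\in[0,1]$. For Part 1, put weight $a/k$ on each stream of $S$, with the sign of $\theta-\phi$. This gives $\widetilde I\ge a\tau-a^2/(4k)$, so $I(\phi)\ge c\min\{k\tau^2,\tau\}$. For Part 2, halve these weights and put the opposite weights on $k$ streams whose nulls have the opposite status under $\theta$. This gives $\widetilde I\ge a\tau/2-a^2(1-\rho)/(8k)$, so $I(\phi)\ge c\min\{k\tau^2/(1-\rho),\tau\}$. In both cases $n^*(P)$ is at most $L$ divided by the lower bound, and Theorem~\ref{thm:main} applies.

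For Part 3, let $P$ have independent streams with all nulls true, and let $\phi$ reverse $2k$ of them. Recording whether $D$ contains at least $k$ of these gives a test of $P$ against $Q_\phi$ with both error probabilities at most $\alpha$. By the information inequality of \citet{W47},
\[
E_PT\cdot\KL(P\|Q_\phi)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge cL .
\]
Here $\KL(P\|Q_\phi)=I(\phi)\le\min\{2kK,K/\tau\}$, by comparison with the product law and by \eqref{ceiling}. This gives the last two terms of $\Psi$. For $J\ge J_0$ the first term follows from Lemma~\ref{lem:logJ}, and for $J<J_0$ it is at most a constant multiple of the second.
\end{proof}

\end{document}
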